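# Sparse Transforms of Order up to $N^{1/15}$ Do Not Lower the Finite Alphabet Recovery Threshold for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $f$ with $N$ entries in a fixed alphabet of $p$ real letters can be estimated from $n<N$ measurements $y=Af$ by replacing each entry with its indicator vector and minimizing an $\ell_1$-norm. For Gaussian $A$ and equiprobable letters, this method has a phase transition at $n/N=(p-1)/p$. We study the transform of order $r$, which encodes every group of at most $r$ entries and yields the Sherali–Adams hierarchy of linear programs. For Gaussian $A$ and proportional growth of $(n,N)$, we prove that the transition does not move when $r\le N^a$, for any fixed $a<1/14$. In fact, every solution of $Ax=y$ that stays a vanishing margin inside the box spanned by the alphabet survives at order $r$. Two complements delimit the result. Any order proportional to $N$ does lower the Gaussian threshold. There are also generic random matrices for which order $d+1$ recovers every signal from $\lceil N/d\rceil$ measurements.

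## I. INTRODUCTION

Digital receivers often have to separate more sources than they have sensors. The resulting linear system is underdetermined, but its unknowns belong to a known finite alphabet. Mangasarian and Recht [2] showed that linear programming recovers a binary vector from a generic random system once the number $n$ of equations exceeds about half the number $N$ of unknowns; see also [3]. Aïssa-El-Bey, Pastor, Aziz Sbaï and Fadlallah [1] treated $p$ letters by a sparse transform followed by $\ell_1$-minimization. They conjectured the threshold $n/N=(p-1)/p$ and established it in the journal version of their paper.

Later work computed thresholds for sparse finite-valued signals [4] and proved lower bounds for convex penalties chosen independently of the matrix [5]. The threshold is not a limit on all efficient algorithms. Message passing goes below it for binary signals [6], and lattice reduction recovers integer signals from a single sufficiently precise measurement [7].

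In the present paper, we ask whether a richer transform lets $\ell_1$-minimization go below it. The transform of [1] encodes one symbol at a time. If groups of up to $r$ symbols are encoded, each measurement can be multiplied by the indicator of any assignment of $r-1$ symbols. This produces many new linear equations and gives the hierarchy of Sherali and Adams [8], which is exact for $r>N$. The new equations depend on the matrix, so the bounds of [5] do not apply.

We prove that, for Gaussian matrices, they do not move the threshold for any $r\le N^a$ with $a<1/14$. At order $N^a$, the program has $\exp(\Theta(N^a\log N))$ unknowns. We also show that its whole set of estimates is asymptotically that of the original method.

The closest lower bounds concern the stronger sum-of-squares hierarchy. Grigoriev [9] treated one knapsack equation. Ghosh et al. [10] proved a polynomial degree bound for Boolean vectors in a random subspace, and Kunisky [11] extended pseudomoments on the hypercube under incoherence assumptions. The last two results concern functionals centered at the middle of the cube. For $y=Af$, the feasible points are off-center and depend on $A$. A sharp threshold requires a construction that works at such points, and ours works at all of them simultaneously, up to a small margin.

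As in [11], we use the Fischer inner product and second derivatives along a frame. We also use two classical devices: factoring out a Gaussian generating function (Wick ordering), and solving an overdetermined system through its Laplacian, as in [12]. The main new step is Lemma IV.2, which shows that each differentiation along a new coordinate gains a negative power of $N$.

## II. PROBLEM STATEMENT

The alphabet $\mathcal F=\{\alpha_1<\dots<\alpha_p\}$ is fixed, with $p\ge2$. Its smallest gap is $\Delta$, and $D=\alpha_p-\alpha_1$. We observe $y=Af$, where $f\in\mathcal F^N$ and $A$ is an $n\times N$ matrix. We call $A$ *Gaussian* if its entries are independent standard normal variables.

Asymptotic statements refer to proportional growth, $n/N\to\delta\in(0,1)$, and "w.h.p." means with probability tending to one. We write $[1,N]=\{1,\dots,N\}$. Unless indicated otherwise, vector norms are Euclidean and matrix norms are operator norms.

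A *partial assignment* is a pair $(R,\sigma)$ with $R\subset[1,N]$ and $\sigma\in\mathcal F^R$. For $j\notin R$, its extension by the value $\alpha$ at $j$ is denoted by $(R,\sigma)+(j,\alpha)$.

**Definition II.1: Transform of order $r$.** The vector $\mathbf s_r(f)$ is indexed by the partial assignments with $|R|\le r$. Its entry at $(R,\sigma)$ is $1$ if $f_R=\sigma$, and $0$ otherwise.

For a vector $u$ with these indices and for $|R|<r$, define $x_{R,\sigma}(u)\in\mathbb R^N$ by

$$
x_{R,\sigma}(u)_j=\begin{cases}\sigma_j\,u_{R,\sigma},& j\in R,\\ \sum_{\alpha\in\mathcal F}\alpha\,u_{(R,\sigma)+(j,\alpha)},& j\notin R.\end{cases}
$$

The vector $u=\mathbf s_r(f)$ satisfies, for all $|R|<r$, all $\sigma$ and all $j\notin R$,

$$
u_\emptyset=1,\qquad \sum_{\alpha\in\mathcal F}u_{(R,\sigma)+(j,\alpha)}=u_{R,\sigma},\qquad A\,x_{R,\sigma}(u)=u_{R,\sigma}\,y. \tag{1}
$$

The method of order $r$ solves

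$$
(TP^{\,r}):\qquad \arg\min_u\|u\|_1\quad\text{subject to (1)}
$$

and returns $x_\emptyset(u)$. For $r=1$, this is the transform-based method of [1]. Put

$$
\mathcal X_r(A,y)=\{x_\emptyset(u): u\ge0\text{ satisfies (1)}\}.
$$

**Proposition II.1**

a) *If $y=Af$ with $f\in\mathcal F^N$, the solutions of $(TP^{\,r})$ are the nonnegative solutions of (1).*

b) *$\mathcal X_r(A,y)\subset\mathcal X_1(A,y)=\{x\in[\alpha_1,\alpha_p]^N:Ax=y\}$.*

c) *If $u\ge0$ satisfies (1), $|R|<r$ and $u_{R,\sigma}>0$, then $x_{R,\sigma}(u)/u_{R,\sigma}$ belongs to $\mathcal X_1(A,y)$ and equals $\sigma$ on $R$.*

**Proof:** By (1), $\sum_\sigma u_{R,\sigma}=1$ for each $R$. Hence $\|u\|_1$ is at least the number of sets $R$, with equality exactly when $u\ge0$. The vector $\mathbf s_r(f)$ attains this bound, which proves a). Statements b) and c) follow from (1), because $[\alpha_1,\alpha_p]$ is the set of convex combinations of the letters. ∎

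We say that *order $r$ recovers $f$* if $\mathcal X_r(A,Af)=\{f\}$.

## III. THE KERNEL OF A GAUSSIAN MATRIX

We write $X\lesssim Y$ if $X\le(\log N)^C\,Y$ for large $N$. The constant $C$ and the lower bound on $N$ may depend on $\mathcal F$, on $\delta$ and on the number $\varepsilon$ fixed below, but on nothing else.

Let $k=N-n$. The kernel of a Gaussian $A$ is a uniformly distributed $k$-dimensional subspace. We may therefore realize it as the range of an $N\times k$ Gaussian matrix $B$. Write the $i$th row of $B$ as $\sqrt k\,\varrho_iq_i^T$, with $\varrho_i>0$ and $\|q_i\|=1$. Put $G_{ij}=q_i^Tq_j$, and let $G\circ G$ be the matrix $(G_{ij}^2)$. The next lemma is proved in the Appendix.

**Lemma III.1** *The following statements hold w.h.p.*

a) *We have $\frac12\le\varrho_i\le2$, $\|G\|\lesssim1$, $G\circ G\succeq\frac12I$, and $|G_{ij}|\lesssim N^{-1/2}$ for $i\ne j$.*

b) *For every $\tau\in[0,D^2]^N$, there is a symmetric $k\times k$ matrix $\Gamma$ with $\|\Gamma\|\lesssim1$ such that $W_{ij}=q_i^T\Gamma q_j$ satisfies*

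$$
W_{ii}=\tau_i,\qquad |W_{ij}|\lesssim N^{-1/4}\quad(i\ne j).
$$

The matrix $\Gamma$ need not be positive semidefinite. On the event of the lemma, all columns of $G$ and $W$ have norm $\lesssim1$. Consequently,

$$
\sum_jG_{ij}^2G_{aj}^2\lesssim N^{-1}\quad(i\ne a),\qquad \sum_{j\ne i}G_{ij}^4\lesssim N^{-1}. \tag{2}
$$

## IV. LIFTING THE INTERIOR OF THE BOX

**Theorem IV.1** *Let $A$ be Gaussian with $n/N\to\delta\in(0,1)$, and fix $\varepsilon\in(0,1/10)$. W.h.p., the following holds for all $1\le r\le N^{1/14}$. If*

$$
\eta=r^{7/6}N^{-1/12+\varepsilon}\qquad\text{and}\qquad \bar x\in[\alpha_1+\eta,\alpha_p-\eta]^N,
$$

*then $\bar x\in\mathcal X_r(A,A\bar x)$.*

The proof occupies this section. It is deterministic on the event of Lemma III.1.

For $\xi\in\mathbb R^k$, put $\chi_i=q_i^T\xi$ and $X_i=\bar x_i+\varrho_i\chi_i$. Then $AX=A\bar x$ identically in $\xi$. Moreover,

$$
(X_i-\alpha_1)(X_i-\alpha_p)=\varrho_i^2(\chi_i^2-\kappa_i\chi_i-\tau_i),
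$$

where

$$
\kappa_i=\frac{\alpha_1+\alpha_p-2\bar x_i}{\varrho_i},\qquad \tau_i=\frac{(\bar x_i-\alpha_1)(\alpha_p-\bar x_i)}{\varrho_i^2}.
$$

We have $|\kappa_i|\le2D$ and $0\le\tau_i\le D^2$. Take $\Gamma$ and $W$ from Lemma III.1 for this $\tau$, and put $v_i=\Gamma q_i$.

We will construct a linear functional $L$ on polynomials in $\xi$ of degree at most $r$ such that

$$
L(1)=1,\qquad L(\chi_i)=0,\qquad L\big((\chi_i^2-\kappa_i\chi_i-\tau_i)\psi\big)=0\quad(\deg\psi\le r-2). \tag{3}
$$

We then show that $L$ is small on products of distinct $\chi_i$. This will give a nonnegative solution of (1).

### A. Construction of the functional

Let $\mathcal P_d$ be the space of homogeneous polynomials of degree $d$ in $z\in\mathbb R^k$, with $\mathcal P_d=\{0\}$ for $d<0$. We equip it with the Fischer inner product $\langle g,g'\rangle=g(\partial)g'$.

A vector $v\in\mathbb R^k$ is identified with the linear form $v^Tz$. Multiplication by $v$ is adjoint to differentiation along $v$. Write $\partial_i$ for differentiation along $q_i$, so that $\partial_iq_j=G_{ij}$ and $\partial_iv_j=W_{ij}$. For $g,g_i\in\mathcal P_d$,

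$$
\sum_i\|\partial_ig\|^2\lesssim d\|g\|^2,\qquad \Big\|\sum_iq_ig_i\Big\|^2\lesssim(d+1)\sum_i\|g_i\|^2,\qquad \|vg\|^2\le(d+1)\|v\|^2\|g\|^2. \tag{4}
$$

The first inequality follows from Euler's identity and $\|G\|\lesssim1$. The second is its adjoint. The third follows in the same way from a single vector.

Define operators on $g\in\mathcal P_{d+2}$ and $U\in\mathcal P_d^N$ by

$$
(D_0g)_i=\partial_i^2g,\qquad (D_1U)_{ij}=\partial_i^2U_j-\partial_j^2U_i\quad(i<j).
$$

Then $D_1D_0=0$ and $D_0^*U=\sum_iq_i^2U_i$. Put

$$
\mathcal L=D_0D_0^*+D_1^*D_1,\qquad H=\sum_jq_j^2\partial_j^2,
$$

and write $|U|_{\mathcal L}^2=\langle U,\mathcal LU\rangle$ and $|g|_H^2=\langle g,Hg\rangle=\sum_j\|\partial_j^2g\|^2$.

**Lemma IV.1** *Let $d\le r$ and let $N$ be large. For $U\in\mathcal P_d^N$,*

$$
|U|_{\mathcal L}^2\ge\tfrac12\|U\|^2+\sum_i|U_i|_H^2,\qquad |U|_{\mathcal L}\ge\|D_0^*U\|. \tag{5}
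$$

*If $b\in\mathcal P_d^N$ and $D_1b=0$, then $g=D_0^*\mathcal L^{-1}b$ solves $D_0g=b$.*

**Proof:** Since $\partial_i^2q_j^2-q_j^2\partial_i^2=2G_{ij}^2+4G_{ij}q_j\partial_i$ as operators,

$$
(\mathcal LU)_i=HU_i+2\sum_jG_{ij}^2U_j+4\sum_jG_{ij}q_j\partial_iU_j. \tag{6}
$$

Therefore

$$
|U|_{\mathcal L}^2=\sum_i|U_i|_H^2+2\sum_{i,j}G_{ij}^2\langle U_i,U_j\rangle+4\sum_{i,j}G_{ij}\langle\partial_jU_i,\partial_iU_j\rangle.
$$

The middle term is at least $\|U\|^2$. In the last sum, the diagonal terms are nonnegative. By (4), the other terms total $\lesssim dN^{-1/2}\|U\|^2$ in absolute value. This proves the first inequality in (5). The second follows from the definition of $\mathcal L$.

Now let $\mathcal LU=b$ and $D_1b=0$. Applying $D_1$ gives $D_1D_1^*D_1U=0$. Pairing with $D_1U$ gives $D_1^*D_1U=0$. Hence $D_0D_0^*U=b$. ∎

Put $\varphi(z)=z^T\Gamma z/2$. The operators

$$
Q_i=e^{-\varphi}(\partial_i^2-\kappa_i\partial_i-\tau_i)e^{\varphi}=\partial_i^2-\kappa_i\partial_i+2v_i\partial_i-\kappa_iv_i+v_i^2
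$$

commute with each other. No constant term appears, because $W_{ii}=\tau_i$.

We seek $F=F_0+\dots+F_r$, with $F_m\in\mathcal P_m$, $F_0=1$ and $F_1=0$, such that no $Q_iF$ has a term of degree at most $r-2$. This amounts to $D_0F_m=b^{(m)}$ for $2\le m\le r$, where

$$
b_i^{(m)}=\kappa_i\partial_iF_{m-1}-2v_i\partial_iF_{m-2}+\kappa_iv_iF_{m-3}-v_i^2F_{m-4}. \tag{7}
$$

Suppose that these equations hold below degree $m$, and let $F_{<m}=F_0+\dots+F_{m-1}$. Then $Q_iF_{<m}$ has no term of degree below $m-2$, and its term of degree $m-2$ is $-b_i^{(m)}$. Comparing terms of degree $m-4$ in $Q_jQ_iF_{<m}=Q_iQ_jF_{<m}$ gives $D_1b^{(m)}=0$. By Lemma IV.1, we can continue the construction with

$$
U^{(m)}=\mathcal L^{-1}b^{(m)},\qquad F_m=\sum_iq_i^2U_i^{(m)}. \tag{8}
$$

The functional $L(\psi)=\big(\psi(\partial)(e^\varphi F)\big)(0)$ then satisfies (3).

### B. Derivatives along distinct coordinates

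For $S\subset[1,N]$, put $\partial_S=\prod_{a\in S}\partial_a$. Fix $1\le t\le r$ and define

$$
\zeta=N^{\varepsilon/3},\qquad w=\zeta(Nt)^{1/6},\qquad \lambda=\zeta tN^{-1/4}.
$$

Since $t\le N^{1/14}$, we have $\lambda\le1$ and

$$
w\ge\zeta t^{3/2},\qquad \lambda w^2\ge\zeta t^{3/2},\qquad w^3\ge\zeta\sqrt{Nt},\qquad \frac t{\sqrt N}\le\frac\lambda w,\qquad \frac{t^2}{\sqrt N}=\frac{\lambda^2}{\zeta^2}. \tag{9}
$$

The polynomials $F_m$ do not depend on $t$.

**Lemma IV.2** *For large $N$, every $m\le t$ and every $S\subset[1,N]$,*

$$
\|\partial_SF_m\|\le\lambda^{|S|}w^m. \tag{10}
$$

**Proof:** The cases $m=0,1$ are immediate. Assume (10) below degree $m$. Write $b=b^{(m)}$, $U=U^{(m)}$, $s=|S|$ and $Z_s=\lambda^sw^m$. We will prove that $\|\partial_SF_m\|\lesssim Z_s/\zeta$. Since $\zeta$ is a positive power of $N$, this gives (10), and logarithmic factors do not accumulate in the induction.

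We use Leibniz's rule in the following form. Here $v$ is a linear form, and $a,a'$ range over $S$:

$$
\begin{aligned}
\partial_S(vg)&=v\,\partial_Sg+\sum_a(\partial_av)\,\partial_{S\setminus a}g,\\
\partial_S(v^2g)&=v^2\partial_Sg+2\sum_a(\partial_av)\,v\,\partial_{S\setminus a}g+\sum_{a\ne a'}(\partial_av)(\partial_{a'}v)\,\partial_{S\setminus\{a,a'\}}g.
\end{aligned} \tag{11}
$$

*Step 1: the right-hand side.* Apply (11) to the four terms of (7), and take the Euclidean norm over $i$. By (4), the column bounds on $W$ and the induction hypothesis,

$$
\frac{\|\partial_Sb\|}{Z_s}\lesssim\frac{\sqrt t}{w}+\Big(\frac t{w^2}+\frac{t^{3/2}}{\lambda w^2}\Big)+\Big(\frac{\sqrt{Nt}}{w^3}+\frac t{\lambda w^3}\Big)+\Big(\frac{t\sqrt N}{w^4}+\frac{t^{3/2}}{\lambda w^4}+\frac{t^2}{\lambda^2w^4}\Big).
$$

Each term is at most $1/\zeta$ by (9). Hence

$$
\|\partial_Sb\|\lesssim Z_s/\zeta. \tag{12}
$$

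Now consider a single component $j\notin S$. The derivative $\partial_j$ in (7) is along a new coordinate, so it gains a factor $\lambda$. Also, $\sum_{a\in S}|W_{aj}|\lesssim tN^{-1/4}\le\lambda$, which compensates for each derivative that falls on $v_j$. Thus

$$
\|\partial_Sb_j\|\lesssim\Big(\frac\lambda w+\frac{\lambda\sqrt t}{w^2}+\frac{\sqrt t}{w^3}+\frac t{w^4}\Big)Z_s\lesssim\frac\lambda wZ_s. \tag{13}
$$

*Step 2: commuting $\partial_S$ with $H$.* The operator $K_S=\sum_{a\in S}q_a\partial_a$ is positive semidefinite. By (11),

$$
\partial_SHg=(H+2K_S)\partial_Sg+\mathcal R_Sg,
$$

where

$$
\mathcal R_Sg=2\sum_a\sum_{j\ne a}G_{aj}q_j\partial_j^2\partial_{S\setminus a}g+\sum_{a\ne a'}\sum_jG_{aj}G_{a'j}\partial_j^2\partial_{S\setminus\{a,a'\}}g.
$$

Apply (4) to the first sum, and Cauchy–Schwarz and (2) to the second. For homogeneous $g$ of degree at most $t$, we get

$$
\|\mathcal R_Sg\|\lesssim N^{-1/2}\Big(\sqrt t\sum_a|\partial_{S\setminus a}g|_H+\sum_{a\ne a'}|\partial_{S\setminus\{a,a'\}}g|_H\Big). \tag{14}
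$$

*Step 3: the whole vector $U$.* Put $E_s=\max_{|S|=s}|\partial_SU|_{\mathcal L}$, with $E_s=0$ for $s<0$. Apply $\partial_S$ to the equation $\mathcal LU=b$, written as in (6). In component $i$, the derivatives that fall on the factor $q_j$ of the last sum produce

$$
4\sum_a\sum_jG_{ij}G_{aj}\,\partial_i\partial_{S\setminus a}U_j. \tag{15}
$$

The terms with $i=j=a$ form $4\Pi_S\partial_SU$, where $\Pi_S$ is the orthogonal projection onto the components in $S$. Remove these terms. For fixed $a$ and $i$, the remaining coefficients $(G_{ij}G_{aj})_j$ have norm $\lesssim N^{-1/2}$, by (2). By Cauchy–Schwarz in $j$, followed by (4) in $i$, the rest of (15) has norm $\lesssim N^{-1/2}t^{3/2}E_{s-1}$.

Together with (5), (12) and (14), this gives

$$
\|(\mathcal L+2K_S+4\Pi_S)\partial_SU\|\lesssim Z_s/\zeta+N^{-1/2}\big(t^{3/2}E_{s-1}+t^2E_{s-2}\big).
$$

Pair the vector on the left with $\partial_SU$, and discard the nonnegative contributions of $K_S$ and $\Pi_S$. By (5),

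$$
E_s\lesssim Z_s/\zeta+N^{-1/2}\big(t^{3/2}E_{s-1}+t^2E_{s-2}\big). \tag{16}
$$

Let $E=\max_sE_s/Z_s$. By (9) and (16), $E\lesssim\zeta^{-1}+\zeta^{-2}E$. The last term can be absorbed on the left, so

$$
E_s\lesssim Z_s/\zeta\qquad\text{for all }s. \tag{17}
$$

*Step 4: one component of $U$.* Put

$$
E'_s=\max_{|S|=s,\ j\notin S}\big(\|\partial_SU_j\|^2+|\partial_SU_j|_H^2\big)^{1/2},
$$

with $E'_s=0$ for $s<0$ and for $s>m-2$. For $j\notin S$, component $j$ of $\partial_S\mathcal LU=\partial_Sb$ reads

$$
\begin{aligned}
(H+2K_S+2+4q_j\partial_j)\,\partial_SU_j={}&\partial_Sb_j-\mathcal R_SU_j-2\sum_{l\ne j}G_{jl}^2\,\partial_SU_l\\
&-4\sum_{l\ne j}G_{jl}q_l\,\partial_{S\cup j}U_l-4\sum_a\sum_lG_{jl}G_{al}\,\partial_{(S\setminus a)\cup j}U_l.
\end{aligned}
$$

By (2), (4), (17) and (9), the last three terms have total norm

$$
\lesssim N^{-1/2}\big(E_s+\sqrt t\,E_{s+1}+tE_s\big)\lesssim tN^{-1/2}Z_s\le\lambda Z_s/w.
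$$

The operator on the left dominates $H+2$. Pairing with $\partial_SU_j$ and using (13) and (14), we obtain

$$
E'_s\lesssim\lambda Z_s/w+N^{-1/2}\big(t^{3/2}E'_{s-1}+t^2E'_{s-2}\big).
$$

The same absorption as in Step 3 gives

$$
E'_s\lesssim\lambda Z_s/w. \tag{18}
$$

*Step 5: back to $F_m$.* By (8) and (11),

$$
\partial_SF_m=D_0^*\partial_SU+2\sum_a\sum_iG_{ai}q_i\,\partial_{S\setminus a}U_i+\sum_{a\ne a'}\sum_iG_{ai}G_{a'i}\,\partial_{S\setminus\{a,a'\}}U_i.
$$

Separate the terms $i=a$ in the middle sum. By (2), (4) and (5),

$$
\|\partial_SF_m\|\lesssim E_s+t^{3/2}E'_{s-1}+N^{-1/2}\big(t^{3/2}E_{s-1}+t^2E_{s-2}\big).
$$

By (17), (18) and (9), this is $\lesssim Z_s/\zeta$, as required. ∎

### C. Proof of Theorem IV.1

Let $|S|=t$ with $1\le t\le r$, and put $\chi_S=\prod_{i\in S}\chi_i$. We use Lemma IV.2 with this value of $t$, and set

$$
\theta_t=\lambda w=\zeta^2t^{7/6}N^{-1/12}.
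$$

For $T\subset S$, the lemma gives $|\partial_TF(0)|\le\theta_t^{|T|}$.

The number $\partial_Te^\varphi(0)$ is a sum, over the perfect matchings of $T$, of products of off-diagonal entries of $W$. For large $N$, its absolute value is at most

$$
\Big(t\max_{i\ne j}|W_{ij}|\Big)^{|T|/2}\le\theta_t^{|T|}.
$$

Leibniz's rule now gives

$$
|L(\chi_S)|\le(2\theta_t)^t. \tag{19}
$$

Define the polynomials

$$
I_{i,\alpha_1}=\frac{\alpha_p-X_i}{D},\qquad I_{i,\alpha_p}=\frac{X_i-\alpha_1}{D},
$$

and put $I_{i,\alpha}=0$ for the other letters. Set

$$
I_{R,\sigma}=\prod_{i\in R}I_{i,\sigma_i},\qquad u_{R,\sigma}=L(I_{R,\sigma}).
$$

We have $\sum_\alpha I_{i,\alpha}=1$ and $\sum_\alpha\alpha I_{i,\alpha}=X_i$. Moreover, $(X_i-\alpha)I_{i,\alpha}$ is a scalar multiple of $\chi_i^2-\kappa_i\chi_i-\tau_i$. By (3),

$$
x_{R,\sigma}(u)=L(X\,I_{R,\sigma})\qquad(|R|<r).
$$

Since $AX=A\bar x$ identically, $u$ satisfies (1) with $y=A\bar x$. Also, $x_\emptyset(u)=L(X)=\bar x$.

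It remains to check that $u\ge0$. If $\sigma$ uses a letter other than $\alpha_1$ and $\alpha_p$, then $u_{R,\sigma}=0$. Otherwise, $I_{R,\sigma}$ is a positive multiple of $\prod_{i\in R}(1+c_i\chi_i)$, with $|c_i|\le2/\eta$. By (19) and $\binom rt\le(er/t)^t$,

$$
\Big|L\Big(\prod_{i\in R}(1+c_i\chi_i)\Big)-1\Big|\le\sum_{t=1}^r\Big(\frac{4er\theta_t}{t\eta}\Big)^t\le\sum_{t\ge1}\Big(\frac{4e}{\zeta}\Big)^t<1
$$

for large $N$. Hence $u_{R,\sigma}>0$. ∎

## V. THE RECOVERY THRESHOLD

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. The statistical dimension of a closed convex cone $\mathcal C$ is

$$
\operatorname{sd}(\mathcal C)=N-\mathbb E\operatorname{dist}(g,\mathcal C)^2.
$$

We use the following result of Amelunxen, Lotz, McCoy and Tropp [13, Theorem I]. For Gaussian $A$ and $s>0$,

$$
\begin{aligned}
n\ge\operatorname{sd}(\mathcal C)+s&\ \Longrightarrow\ \mathbb P(\mathcal C\cap\ker A\ne\{0\})\le4e^{-s^2/(8N)},\\
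n\le\operatorname{sd}(\mathcal C)-s&\ \Longrightarrow\ \mathbb P(\mathcal C\cap\ker A=\{0\})\le4e^{-s^2/(8N)}.
\end{aligned} \tag{20}
$$

**Theorem V.1** *Let $A$ be Gaussian with $n/N\to\delta\in(0,1)$. Let $f\in\mathcal F^N$ be deterministic, and suppose that the fraction of its entries in $\{\alpha_1,\alpha_p\}$ tends to $\beta$. Put $\rho=1-\beta/2$, and fix $0<a<1/14$.*

(i) *If $\delta>\rho$, then w.h.p. every order recovers $f$.*

(ii) *If $\delta<\rho$, then w.h.p. no order $r\le N^a$ recovers $f$.*

(iii) *There is $c=c(a)>0$ such that, if $\delta\ne\rho$, then w.h.p. every point of $\mathcal X_1(A,Af)$ is within $\ell_\infty$-distance $N^{-c}$ of $\mathcal X_r(A,Af)$, for all $r\le N^a$.*

*For $f$ uniform on $\mathcal F^N$ and independent of $A$, the same conclusions hold with $\rho=(p-1)/p$.*

Statement (i) is known [1], [3], and is included for completeness.

**Proof:** Let $T$ be the set of positions where $f_i\in\{\alpha_1,\alpha_p\}$. For $i\in T$, put $\epsilon_i=1$ if $f_i=\alpha_1$ and $\epsilon_i=-1$ otherwise. The cone

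$$
\mathcal C_f=\{h:\epsilon_ih_i\ge0\text{ for }i\in T\}
$$

has statistical dimension $N-|T|/2=\rho N+o(N)$. It contains $\mathcal X_1(A,Af)-f$. Thus (20) gives (i), and also (iii) when $\delta>\rho$.

Let $\delta<\rho$. For $0<\gamma<1$, let $\mathcal C_\gamma$ be the cone generated by

$$
\mathcal B_\gamma=\{h:\|h\|_\infty\le1,\ \epsilon_ih_i\ge\gamma\text{ for }i\in T\}.
$$

We bound the distance from $g$ to $\mathcal C_\gamma$ by its distance to the box $\gamma^{-1/2}\mathcal B_\gamma$. As $\gamma\to0$, the expected squared distance in one coordinate tends to $1/2$ for $i\in T$ and to $0$ for $i\notin T$. We can therefore fix $\gamma$ so that $\liminf\operatorname{sd}(\mathcal C_\gamma)/N>\delta$.

By (20), w.h.p. there is a nonzero $h\in\mathcal B_\gamma\cap\ker A$. The point $x^\circ=f+\frac\Delta2h$ satisfies

$$
x^\circ\ne f,\qquad Ax^\circ=Af,\qquad x^\circ\in[\alpha_1+\eta_0,\alpha_p-\eta_0]^N,
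$$

where $\eta_0=\gamma\Delta/2$.

Since $7a/6<1/12$, we can choose $\varepsilon,c>0$ so that the margin in Theorem IV.1 satisfies $\eta\le N^{-2c}$ for all $r\le N^a$. That theorem is uniform in $\bar x$, so it applies to $x^\circ$ although $x^\circ$ depends on $A$. This proves (ii).

For any $x\in\mathcal X_1(A,Af)$, the point $(1-\eta/\eta_0)x+(\eta/\eta_0)x^\circ$ has margin at least $\eta$. It therefore belongs to $\mathcal X_r(A,Af)$. Its $\ell_\infty$-distance to $x$ is at most $D\eta/\eta_0$, which proves (iii). ∎

## VI. DISCUSSION

Three remarks delimit Theorem V.1.

**1)** An order proportional to $N$ does lower the threshold, however small the proportion.

**Proposition VI.1** *Let $A$, $f$ and $\rho$ be as in Theorem V.1. For every $\nu\in(0,1)$, there is $\delta_0<\rho$ such that order $\lceil\nu N\rceil$ recovers $f$ w.h.p. whenever $\delta>\delta_0$.*

**Proof:** Choose $0<\gamma<\nu/10$ so small that $[1,N]$ has at most $e^{\nu^2N/1000}$ subsets of size at most $\gamma N$. Cover $[1,N]$ by $\lceil2/\nu\rceil$ sets $R$ of size $\lceil\nu N/2\rceil$.

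For such an $R$ and for $|J|\le\gamma N$, the cone $\{h\in\mathcal C_f:h_{R\setminus J}=0\}$ has statistical dimension at most $(\rho-\nu/5+o(1))N$. If $\delta>\rho-\nu/10$, then by (20) it meets $\ker A$ nontrivially with probability at most $4e^{-\nu^2N/968}$. Hence, w.h.p., none of these cones does.

Next, put $M=D/(\Delta\sqrt\gamma)$ and

$$
\mathcal T=\{h\in\mathcal C_f:\|h\|=1,\ \|h\|_\infty\le M/\sqrt N\}.
$$

Let $\tilde g$ be the projection of $g$ onto $\mathcal C_f$. For $h\in\mathcal T$, we have $g^Th\le\tilde g^Th$, and so

$$
2\sqrt{\rho N}\,g^Th-\rho N\le\|\tilde g\|^2-\big\|\tilde g-\sqrt{\rho N}\,h\big\|^2\le\|\tilde g\|^2-\sum_i(|\tilde g_i|-M)_+^2.
$$

Since $\mathbb E\|\tilde g\|^2=\rho N+o(N)$, there is $c_1>0$ such that $\mathbb E\sup_{\mathcal T}g^Th\le(\sqrt\rho-c_1)\sqrt N$ for large $N$. Gordon's inequality [14] states that

$$
\mathbb E\min_{h\in\mathcal T}\|Ah\|\ge\frac n{\sqrt{n+1}}-\mathbb E\sup_{h\in\mathcal T}g^Th.
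$$

The minimum is a 1-Lipschitz function of $A$. By Gaussian concentration, $\mathcal T\cap\ker A$ is empty w.h.p. if $\sqrt\delta>\sqrt\rho-c_1$. In that case, every $x\in\mathcal X_1(A,Af)$ satisfies $\|x-f\|^2<\gamma\Delta^2N$.

Now let $u\ge0$ solve (1), let $R$ belong to the cover, and suppose that $u_{R,\sigma}>0$. Proposition II.1 gives $x\in\mathcal X_1(A,Af)$ with $x_R=\sigma$. The norm bound shows that $\sigma$ differs from $f_R$ in fewer than $\gamma N$ positions. Thus $x-f$ belongs to one of the cones above, and $x=f$. Hence $\sigma=f_R$ on every set of the cover, and $x_\emptyset(u)=f$. ∎

**2)** The analysis in [1] and [2] covers all *generic random matrices*: the columns are symmetrically distributed, and any $n$ of them are almost surely linearly independent. Theorem V.1 cannot extend to this class.

**Proposition VI.2** *Let $N\ge d\ge2$ and $n=\lceil N/d\rceil$. There is an $n\times N$ generic random matrix with independent columns for which order $d+1$ recovers every $f\in\mathcal F^N$.*

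**Proof:** Partition $[1,N]$ into $n$ blocks of size at most $d$. Let row $j$ of $A_0$ be supported on block $j$, with entries $1,M,M^2,\dots$, where $M=1+D/\Delta$. Add to every entry an independent variable, uniform on $[-\Delta/(2ND),\Delta/(2ND)]$. Then multiply the columns by independent random signs. The resulting matrix $A$ is generic.

Let $R$ be block $j$, and let $x\in[\alpha_1,\alpha_p]^N$ satisfy $x_R\in\mathcal F^R\setminus\{f_R\}$. Let $M^l$ be the largest weight at a position of $R$ where $x$ and $f$ differ. The unperturbed part of $(A(x-f))_j$ has absolute value at least

$$
\Delta M^l-D\,\frac{M^l-1}{M-1}=\Delta.
$$

The perturbation contributes at most $\Delta/2$, so $Ax\ne Af$. By Proposition II.1 c), every nonnegative solution of (1) has $u_{R,\sigma}=0$ for $\sigma\ne f_R$, on each block. ∎

**3)** We do not claim that the exponent $1/14$ is optimal. Our proof keeps every local distribution close to a product distribution, which is stronger than nonnegativity. In view of Proposition VI.1, the strongest possible extension is the following statement, which remains unproved.

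**Conjecture VI.1** *Statement (ii) of Theorem V.1 holds for every sequence of orders $r=o(N)$.*

## VII. CONCLUSION

For Gaussian matrices and equiprobable letters, the threshold $(p-1)/p$ of the transform-based method remains the exact threshold at every order up to $N^a$, for any fixed $a<1/14$. Away from the threshold, these much larger programs have asymptotically the same set of estimates as the original one. Improvement is possible at linear order, or at bounded order with suitably designed matrices. The orders between $N^{1/14}$ and $o(N)$ remain open, as does the extension to other matrices with independent entries. Our lower bound concerns the programs $(TP^{\,r})$ and makes no assertion about semidefinite relaxations.

## APPENDIX
## PROOF OF LEMMA III.1

### A. Proof of statement a)

The $q_i$ are independent and uniform on the unit sphere, and $k/N\to1-\delta>0$. Standard Gaussian tail bounds give, w.h.p., $\frac12\le\varrho_i\le2$, $\|B\|\le3\sqrt N$, and $|G_{ij}|\lesssim N^{-1/2}$ for $i\ne j$. In particular, $\|G\|\lesssim1$.

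For each unordered pair $e=ij$, with $i=j$ allowed, define $c^e\in\mathbb R^N$ by

$$
c^{ij}_l=G_{il}G_{jl}-G_{ij}/k\quad(l\ne i,j),\qquad c^{ij}_i=c^{ij}_j=0.
$$

We claim that, w.h.p.,

$$
\|c^e\|^2\lesssim N^{-1},\qquad |\langle c^e,c^{e'}\rangle|\lesssim N^{-3/2}\quad(e\ne e'). \tag{21}
$$

The first bound follows from $|c_l^e|\lesssim N^{-1}$.

For the second, let $e=ij$ and $e'=ab$, and condition on $q_i,q_j,q_a,q_b$. The summands $c_l^ec_l^{e'}$ vanish for $l\in\{i,j,a,b\}$. The others are independent, with mean

$$
\frac{G_{ia}G_{jb}+G_{ib}G_{ja}}{k(k+2)}-\frac{2G_{ij}G_{ab}}{k^2(k+2)}.
$$

Since $e\ne e'$, both products in the first numerator contain an off-diagonal entry of $G$. The mean is therefore $\lesssim N^{-5/2}$ in absolute value.

Each summand is bounded by $4$, and is $\lesssim N^{-2}$ in absolute value outside an event of probability $N^{-20}$. Truncation changes its mean by $O(N^{-20})$. By Hoeffding's inequality, the truncated sum deviates from its mean by $\lesssim N^{-3/2}$, except with probability $N^{-20}$. A union bound over $e$, $e'$ and $l$ proves (21).

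Put $P=G\circ G-\frac1k\mathbf 1_N\mathbf 1_N^T$. Then $P=(1-1/k)I+C$, where $C$ is symmetric and has rows $c^{ii}$. By (21) and Gershgorin's theorem, $\|C\|^2=\|CC^T\|\lesssim N^{-1/2}$. Hence $G\circ G\succeq P\succeq\frac12I$ for large $N$.

### B. Proof of statement b)

This part is deterministic on the event above, so it holds for all $\tau$ at once. For a symmetric matrix $\Gamma$, write $W(\Gamma)_{ij}=q_i^T\Gamma q_j$. We start from a form familiar in ellipsoid fitting (see, e.g., [15]):

$$
\Gamma_\omega=\sum_l\omega_l\,(q_lq_l^T-I/k),\qquad \omega\in\mathbb R^N.
$$

It satisfies $\|\Gamma_\omega\|\lesssim\|\omega\|_\infty$ and

$$
W(\Gamma_\omega)_{ii}=(P\omega)_i,\qquad W(\Gamma_\omega)_{ij}=\langle c^{ij},\omega\rangle+(1-1/k)(\omega_i+\omega_j)G_{ij}\quad(i\ne j). \tag{22}
$$

Take $\omega=P^{-1}\tau$, so that $\|\omega\|\lesssim\sqrt N$. Since $(1-1/k)\omega_i=\tau_i-\langle c^{ii},\omega\rangle$, we also have $\|\omega\|_\infty\lesssim1$. The matrix $W^0=W(\Gamma_\omega)$ has the required diagonal, but some of its other entries may be too large.

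Let $J$ consist of the $\lceil\sqrt N\rceil$ pairs $i<j$ with the largest $|W^0_{ij}|$. By (21) and Gershgorin's theorem, the Gram matrix of $(c^e)_{e\in J}$ has norm $\lesssim N^{-1}$. With (22), this gives

$$
\sum_{e\in J}(W^0_e)^2\lesssim1.
$$

Consequently, $\sum_{e\in J}|W^0_e|\lesssim N^{1/4}$, and every off-diagonal entry outside $J$ is $\lesssim N^{-1/4}$ in absolute value.

To remove the entries in $J$, put

$$
\Gamma'=\sum_{ab\in J}W^0_{ab}\,(q_aq_b^T+q_bq_a^T).
$$

The coefficient of $W^0_{ab}$ in $W(\Gamma')_{ij}$ is $G_{ia}G_{jb}+G_{ib}G_{ja}$. Up to an error $\lesssim N^{-1/2}$, it equals $1$ if $ij=ab$ and $0$ otherwise. Hence all off-diagonal entries of $W^0-W(\Gamma')$ are $\lesssim N^{-1/4}$ in absolute value.

Since $\|G\|\lesssim1$, both $\Gamma'$ and $W(\Gamma')$ have Frobenius norm $\lesssim1$. Let $\tau'$ be the diagonal of $W(\Gamma')$, and put $\omega'=P^{-1}\tau'$. Then $\|\omega'\|\lesssim1$. By (21) and (22), the matrix $W(\Gamma_{\omega'})$ has diagonal $\tau'$ and off-diagonal entries $\lesssim N^{-1/2}$ in absolute value. The matrix

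$$
\Gamma=\Gamma_\omega-\Gamma'+\Gamma_{\omega'}
$$

has all the required properties. ∎
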